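\documentclass{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\def\N{\mathbb{N}}
\def\Nb{\overline{\mathbb{N}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\st}{\leq_{\mathrm{st}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title[Offloading with any number of congested data centers]{Analysis of offloading in a network with any number of congested data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a finite network of data centers in which a request tries an ordered list of centers and is lost if all of them are full. Arrivals are Poisson, service times are exponential with a rate depending only on the center, and arrival rates and numbers of servers are proportional to a parameter $N$. Fricker, Guillemin, Robert and Thompson found the limits of the blocking probabilities for two centers, and left open the case of three or more neighboring congested centers. We show that, for every such network and every load, the equilibrium blocking probabilities decrease to limits given by the minimal invariant distribution of a random walk in an extended orthant. For every $N$, the error averaged over the traffic is at most $\sqrt{3/\varrho}$, where $\varrho$ is the offered load per center, computed with the average service rate of the centers. This bound does not depend on the routing or on the capacities, and it cannot be improved by a factor larger than $2.2$. When no center is critically loaded, we obtain an expansion to all orders in $1/N$. When a critically loaded center has some traffic that tries no other center, the error is exactly of order $1/\sqrt{N}$.
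\end{abstract}

\maketitle

\section{Introduction}

In fog computing, servers are spread over many small data centers. A center that is full can pass a request on to another one, and the basic question is how often a request is nevertheless lost. The centers are coupled by the forwarded traffic, and their equilibrium distribution has in general no product form. It is therefore natural to use the scaling of Kelly~\cite{Kelly}, where arrival rates and capacities are multiplied by a large number $N$.

Fricker, Guillemin, Robert and Thompson~\cite{FGRT} carried this out for two centers. With the averaging method of Hunt and Kurtz~\cite{Hunt} and the boundary value technique of Fayolle and Iasnogorodski~\cite{FI}, they showed that, when both centers are congested, the blocking probabilities converge to limits expressed by elliptic integrals~\cite[Theorem~3]{FGRT}. They also treat rings in which congestion is confined to one center or to two adjacent ones. Three questions remain. The method does not cover three or more neighboring congested centers~\cite[Section~2.4]{FGRT}. Critical loads are excluded. Finally, there is no estimate of the error at finite $N$, which matters when the centers are small.

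\subsection*{Collaboration of Any Number of Data Centers}
We address these questions for $J$ centers and arbitrary routes, a route being an ordered list of distinct centers. Requests with route $r$ arrive as a Poisson process of rate $N\nu_r$. Center $j$ has $Nc_j$ exponential servers of rate $\mu_j$. Our main result, Theorem~\ref{Main}, states that the equilibrium blocking probability $\beta_r^N$ of route $r$ decreases to a limit $\beta_r$, given by the minimal invariant distribution of a random walk in $(\N\cup\{\infty\})^J$, and that
\begin{equation}\label{intro}
0\leq \frac{\sum_r\nu_r(\beta^N_r-\beta_r)}{\sum_r\nu_r}\leq\sqrt{\frac{3}{\varrho}},
\qquad \varrho=\frac{N\sum_r\nu_r}{\sum_j\mu_j},
\end{equation}
for all $N\geq1$ and all values of the parameters. For no value of $J$ can the constant $3$ be taken below $2/\pi$.

Call a center critical if the traffic offered to it in the limit, forwarded requests included, equals its service capacity. If there is no such center, the theorem gives an expansion of $\beta^N_r$ to all orders in $1/N$. The formula of~\cite{FGRT} is the leading term of this expansion for $J=2$. If some critical center forms a route by itself, the error in~\eqref{intro} is exactly of order $1/\sqrt N$. We do not obtain a closed form for $\beta_r$ in general. However, \eqref{intro} implies that the limits can be estimated, up to an additive error, by simulating a number of events polynomial in $J$ and in the precision.

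Several other works are related. The analysis of~\cite{FGRT} was extended to trunk reservation, again for two centers, in~\cite{GT}. Gurvich and Perry~\cite{GP} prove many-server limits for overflow in one direction, and Jonckheere and Leskel\"a~\cite{JL} give coupling bounds for systems with two layers. Asymptotic expansions are classical for one center~\cite{Jagerman}. In general loss networks the averaging method does not by itself determine the equilibrium, since fluid limits may have several fixed points~\cite{ZZ}. Our random walk belongs to the class of coupled queues whose stability region is described, up to its boundary, by Borst, Jonckheere and Leskel\"a~\cite{BJL}. As they do, we freeze the unstable coordinates at infinity. A conservation relation allows us to include the boundary.

The convergence itself follows from standard monotone couplings and the construction of Loynes~\cite{Loynes}. The main new step is the inequality
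\[
\E\big[(M^{2N}_j)^2\big]\geq 2\,\E\big[M^{2N}_j\big]\,\E\big[M^N_j\big],
\]
where $M^N_j$ is the number of idle servers of center $j$ at equilibrium. It bounds the effect of doubling $N$ by a variance, whatever the rest of the network. Summing over successive doublings then gives~\eqref{intro}, and no information on the relaxation of the limiting walk is needed.

Section~\ref{model} presents the model and proves the convergence. Section~\ref{walk} identifies the congested centers and solves the Poisson equation of the walk. The error estimates and Theorem~\ref{Main} are in Section~\ref{error}. Section~\ref{app} applies them to two centers, to the ring and to the computation of the limits, and Section~\ref{concl} concludes.

\section{Model description}\label{model}

\subsection{Model}
There are $J$ centers and a finite set of routes. Each route is a non-empty ordered list of distinct centers, and each center lies on some route. Fix $\nu_r>0$, $\mu_j>0$ and positive integers $c_j$. In the network of size $N\geq1$, requests with route $r$ arrive as a Poisson process of rate $N\nu_r$, and center $j$ has $Nc_j$ servers. A request is accepted by the first center $j$ of its route with an idle server, which it holds for an exponential time of rate $\mu_j$. If there is no such center, it is lost. Arrival processes and service times are independent.

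Random forwarding is represented by splitting an arrival stream into several routes; see Section~\ref{app}. Since $N=1$ is allowed, a bound valid for all $N$ applies to any given network.

Put $a_j=\mu_jc_j$ and $\mu_*=\min_j\mu_j$. We write $|x|$ for the $\ell^1$ norm of a vector, $e_j$ for the unit vectors, and $\kappa=|a|+|\nu|$. The space $\Nb^J$, with $\Nb=\N\cup\{\infty\}$, is compact. It is ordered coordinatewise, and $\st$ is the corresponding stochastic order. If $m$ is the vector of numbers of idle servers, the traffic offered to center $j$ and the traffic it accepts are, after division by $N$,
\[
I_j(m)=\sum_{r\ni j}\nu_r\ind{m_i=0\text{ for all $i$ preceding $j$ in $r$}},
\qquad A_j(m)=I_j(m)\ind{m_j>0}.
\]
Route $r$ is blocked on the set $B_r=\{m: m_j=0\text{ for all }j\in r\}$, so that
\begin{equation}\label{sumA}
\sum_jA_j=\sum_r\nu_r(1-\mathbf 1_{B_r}).
\end{equation}
These functions are continuous on $\Nb^J$, and $I_j$ and $\mathbf 1_{B_r}$ are non-increasing.

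Throughout, time is slowed down by the factor $N$. The vector $(m^N(t))$ of idle servers is then an irreducible Markov process on $\prod_j\{0,\ldots,Nc_j\}$ with generator
\[
G_Nf(m)=\sum_j\Big(a_j-\frac{\mu_jm_j}{N}\Big)\big(f(m{+}e_j)-f(m)\big)+\sum_jA_j(m)\big(f(m{-}e_j)-f(m)\big).
\]
Let $\pi^N$ be its invariant distribution, and let $\pi^N(f)$, $\var_N$ and $\cov_N$ denote mean, variance and covariance under $\pi^N$. As arrivals are Poisson, the blocking probability of route $r$ is $\beta^N_r=\pi^N(B_r)$.

\subsection{A random walk in the extended orthant}

\begin{definition}
The random walk $(m^\infty(t))$ on $\Nb^J$ jumps from $m$ to $m+e_j$ at rate $a_j$ and to $m-e_j$ at rate $A_j(m)$, where $\infty\pm1=\infty$. Its generator is denoted by $G$.
\end{definition}

We build all the processes $(m^N(t))$, $1\leq N\leq\infty$, from the same independent Poisson processes on $\R$. Requests with route $r$ occur at rate $\nu_r$. Service points of center $j$ occur at rate $a_j$ and carry independent marks, uniform on $(0,1)$. A service point increases $m_j$ by one if its mark exceeds $m_j/(Nc_j)$, and it always does so when $N=\infty$.

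\begin{lemma}\label{coupling}
Two processes of sizes $N\leq N'\leq\infty$, started from states $m\leq m'$, remain ordered. If $N=N'<\infty$, their mean $\ell^1$ distance after time $t$ is at most $|m'-m|e^{-\mu_*t/N}$.
\end{lemma}

\begin{proof}
A request lost in state $m'$ is lost in state $m$. If it is accepted by center $j$ in state $m'$, the centers preceding $j$ are also full in state $m$. Then either $j$ accepts it in state $m$, or $m_j=0\leq m'_j-1$. So a request preserves the order and does not increase $|m'-m|$.

A service point of center $j$ preserves the order if $m_j<m'_j$. If $m_j=m'_j$, the upper process jumps whenever the lower one does. When $N=N'<\infty$, service points never increase $m'_j-m_j$, and they decrease it by one at rate $\mu_j(m'_j-m_j)/N$. This gives the exponential bound.
\end{proof}

\subsection{Convergence at equilibrium}
Following Loynes~\cite{Loynes}, let $X^{N,s}(t)$ be the state at time $t$ of the process of size $N$ started from $0$ at time $s\leq t$. By Lemma~\ref{coupling}, it increases as $s\downarrow-\infty$ to a limit $X^N(t)\in\Nb^J$. For finite $N$, the distribution of $X^N(0)$ is $\pi^N$. We denote by $\pi$ the distribution of $X^\infty(0)$ and set
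\[
\beta_r=\pi(B_r).
\]
Thus $\pi$ is the limiting distribution of the walk started from $0$. It depends only on the routes and on $\nu$ and $a$.

\begin{proposition}\label{conv}
The distribution $\pi$ is invariant for the walk, and $\pi\st\pi'$ for every invariant distribution $\pi'$ on $\Nb^J$. Moreover $\pi^N\st\pi^{N+1}\st\pi$, and $\pi^N$ converges weakly to $\pi$ on $\Nb^J$. In particular $\beta^N_r$ decreases to $\beta_r$.
\end{proposition}

\begin{proof}
The maps applied at the Poisson points are continuous on $\Nb^J$, so $(X^\infty(t))$ is a stationary version of the walk. Comparing the walk started from $0$ with the walk started from $\pi'$ gives $\pi\st\pi'$.

By Lemma~\ref{coupling}, $X^{N,s}(0)$ is non-decreasing in $N$. It equals $X^{\infty,s}(0)$ for large $N$, because $[s,0]$ contains finitely many points and all marks are positive. Exchanging the suprema over $s$ and $N$ gives $X^N(0)\uparrow X^\infty(0)$.
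\end{proof}

The relation $\pi^N(G_Nm_j)=0$ gives two expressions of the unused capacity of center $j$:
\begin{equation}\label{defu}
u^N_j\stackrel{\text{def.}}{=}\frac{\mu_j}{N}\pi^N(m_j)=a_j-\pi^N(A_j).
\end{equation}
Hence $u^N_j$ converges to $u_j=a_j-\pi(A_j)\geq0$. By~\eqref{sumA},
\begin{equation}\label{conservation}
\sum_r\nu_r(\beta^N_r-\beta_r)=\sum_j(u^N_j-u_j).
\end{equation}

\section{Characteristics of the limiting random walk}\label{walk}

\subsection{The congested centers}

\begin{definition}
Center $j$ is \emph{congested} if $\pi(I_j)>a_j$, \emph{critical} if $\pi(I_j)=a_j$, and \emph{underloaded} if $\pi(I_j)<a_j$. The set of congested centers is denoted by $S$.
\end{definition}

For a set $F$ of centers, let $E_F$ be the set of states whose finite coordinates are exactly those of $F$. The walk cannot leave $E_F$, which we identify with $\N^F$. It may therefore have several invariant distributions. The next result tells how to recognize $\pi$ among them; compare~\cite[Theorems~2--4]{BJL}.

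\begin{proposition}\label{congested}\
\begin{enumerate}[(i)]
\item The walk is irreducible and positive recurrent on $E_S$, and $\pi(E_S)=1$.
\item If $\pi'$ is an invariant distribution with $\pi'(A_j)\leq a_j$ for all $j$, then $\pi'=\pi$.
\item $S$ is the only set $F$ such that the walk has an invariant distribution $\pi'$ on $E_F$ with $\pi'(I_j)\leq a_j$ for all $j\notin F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\pi'$ be an invariant distribution on $E_F$ and let $j\in F$. Applied to $f(m)=\min(m_j,k)$, the relation $\pi'(Gf)=0$ reads $a_j\pi'(m_j<k)=\pi'(A_j\ind{m_j\leq k})$. Letting $k\to\infty$, we get
\begin{equation}\label{balance}
\pi'(A_j)=a_j,\qquad j\in F.
\end{equation}

(i) The event $\{X^\infty_j(t)=\infty\}$ does not depend on $t$. By ergodicity of the Poisson processes under time shifts, it has probability $0$ or $1$. So $\pi(E_F)=1$ for some $F$. For $j\in F$ we have $\pi(A_j)>0$ by~\eqref{balance}. Hence there is a route $r(j)$ containing $j$ in which only centers of $F$ precede $j$.

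In $E_F$, a long enough run of requests with route $r(j)$ brings $m_j$ to $0$. The origin of $\N^F$ can thus be reached from every state, and every state can be reached from it. The walk is irreducible on $E_F$, and it is positive recurrent since $\pi$ is invariant. For $j\in F$,
\[
\pi(I_j)-a_j=\pi(I_j\ind{m_j=0})\geq\nu_{r(j)}\pi(0)>0,
\]
where $0$ is the origin of $\N^F$. For $j\notin F$, $\pi(I_j)=\pi(A_j)=a_j-u_j\leq a_j$. Therefore $F=S$.

(ii) Write $\pi'$ as a mixture, with positive weights, of invariant distributions $\pi'_F$ on some of the sets $E_F$. Since $\pi\st\pi'_F$, only subsets $F$ of $S$ occur. On these sets,
\[
\sum_{j\in S}A_j=\sum_r\nu_rh_r,
\]
where $h_r$ is the indicator of the event that $m_j>0$ for some $j$ in the longest initial segment of $r$ contained in $S$. Each $h_r$ is non-decreasing, so $\pi'_F(h_r)\geq\pi(h_r)$. If $j\in S\setminus F$, then $\pi'_F(h_{r(j)})=1>\pi(h_{r(j)})$. Consequently
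\[
\sum_{j\in S}\pi'_F(A_j)\geq\sum_{j\in S}\pi(A_j)=\sum_{j\in S}a_j,
\]
with strict inequality unless $F=S$. The assumption on $\pi'$ forces $\pi'(E_S)=1$, and $\pi'=\pi$ by~(i).

Statement (iii) follows from (i), (ii) and~\eqref{balance}.
\end{proof}

\subsection{The Poisson equation}
This subsection is needed only for the expansion in $1/N$. Assume $S\neq\emptyset$. Let $(P_t)$ be the semigroup of the walk on $E_S=\N^S$, and let $\mathcal P$ be the space of functions on $\N^S$ with at most polynomial growth.

\begin{proposition}\label{Poisson}
Every $f\in\mathcal P$ is $\pi$-integrable. The function
\[
\Gamma f(x)=\int_0^\infty\big(P_tf(x)-\pi(f)\big)\diff t
\]
is well defined, belongs to $\mathcal P$ and satisfies $G\Gamma f=\pi(f)-f$.
\end{proposition}

\begin{proof}
Let $(W^x(t))$ be the walk started from $x\in\N^S$, and put $\Delta(t)=|W^x(t)|-|W^0(t)|$, the norms being taken over $S$. A request accepted in $S$ by $W^0$ is accepted in $S$ by $W^x\geq W^0$. So $\Delta$ is non-negative and non-increasing. If $W^0=0$ and $W^x_j>0$, a request with route $r(j)$ decreases $\Delta$ by one. Also $\P(W^0(s)=0)\geq\pi(0)$ by monotonicity. With $\nu_*=\min_r\nu_r$, we obtain
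\[
\E|W^x(t)|\leq|x|+\E|W^0(t)|-\nu_*t\big(\pi(0)-\P(\Delta(t)=0)\big).
\]
By ergodicity and~\eqref{balance},
\[
\E|W^0(t)|=\int_0^t\sum_{j\in S}\big(a_j-\E A_j(W^0(s))\big)\diff s=o(t).
\]
For fixed $t$, $\P(\Delta(t)=0)\to0$ as $|x|\to\infty$, since this event requires at least $|x|$ requests. Hence there is $t_0>0$ such that $\E|W^x(t_0)|\leq|x|-1$ for all $x$ outside a finite set.

The variable $\big||W^x(t)|-|x|\big|$ is dominated by a Poisson variable of mean $\kappa t$. A second order Taylor expansion then shows that, for small $\eta>0$, the function $V(x)=e^{\eta|x|}$ satisfies $P_{t_0}V\leq(1-\eta/2)V$ outside a finite set, and $P_{t_0}V<\infty$ everywhere. For an irreducible aperiodic chain on a countable space, this drift condition implies that $\pi(V)<\infty$ and that
\[
|P_{kt_0}g(x)-\pi(g)|\leq KV(x)\zeta^k\qquad\text{whenever }|g|\leq V,
\]
for some $K<\infty$ and $\zeta<1$; see~\cite[Theorem~15.0.1]{MT}.

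If $f\in\mathcal P$, the functions $P_sf$, $s\leq t_0$, are bounded by a common multiple of $V$. Together with the Poisson domination, this gives constants $K'$, $d$ and $\eta'>0$ such that
\[
|P_tf(x)-\pi(f)|\leq K'\min\big(e^{\eta|x|-\eta't},\,(1+|x|+t)^d\big).
\]
Splitting the integral at $t=\eta|x|/\eta'$ shows that $\Gamma f\in\mathcal P$. The identity for $G\Gamma f$ is obtained by integrating Kolmogorov's backward equation.
\end{proof}

\section{Error estimates}\label{error}

\subsection{Fluctuations at equilibrium}
A distribution on a finite partially ordered set is \emph{associated} if any two non-decreasing functions have non-negative covariance. We use the following theorem of Harris~\cite{Harris}. Suppose that a continuous time Markov chain on such a set jumps only between comparable states, and that its semigroup preserves non-decreasing functions. If its initial distribution is associated, then so is its distribution at any time.

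By Lemma~\ref{coupling}, this applies to $(m^N(t))$ started from a fixed state. Letting $t\to\infty$, we see that $\pi^N$ is associated.

Call $w\in\R_+^J$ \emph{admissible} if $\sum_jw_jA_j$ is non-decreasing. By~\eqref{sumA}, the vector $(1,\ldots,1)$ is admissible.

\begin{lemma}\label{variance}
If $w$ is admissible, then
\[
\sum_jw_j^2\frac{\mu_j}{N}\var_N(m_j)\leq\sum_jw_j^2\pi^N(A_j).
\]
\end{lemma}

\begin{proof}
For any $w\in\R^J$, let $L(m)=\sum_jw_jm_j$. We have
\[
G_N(L^2)=2L\,G_NL+\sum_jw_j^2\Big(a_j-\frac{\mu_jm_j}{N}+A_j\Big).
\]
Integrating with respect to $\pi^N$ and using $\pi^N(G_NL)=0$ and~\eqref{defu}, we find
\begin{equation}\label{second}
\sum_{i,j}w_iw_j\frac{\mu_j}{N}\cov_N(m_i,m_j)+\cov_N\Big(L,\sum_jw_jA_j\Big)=\sum_jw_j^2\pi^N(A_j).
\end{equation}
If $w$ is admissible, every term on the left is non-negative by association. We keep only the terms with $i=j$.
\end{proof}

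The next lemma is an instance of the concentration of contracting Markov processes; see Joulin~\cite{Joulin}. We recall the argument.

\begin{lemma}\label{concentration}
For $|\xi|\leq1$,
\[
\pi^N\big(e^{\xi(m_j-\pi^N(m_j))}\big)\leq\exp\big(\kappa N\xi^2/(2\mu_*)\big).
\]
\end{lemma}

\begin{proof}
Let $f_s(m)=\E(m^N_j(s)\mid m^N(0)=m)$. By Lemma~\ref{coupling}, $f_s$ varies by at most $e^{-\mu_*s/N}$ between neighboring states. Fix $t$ and the initial state, and put $\Psi(s)=\E\exp(\xi f_{t-s}(m^N(s)))$. The total jump rate is at most $\kappa$, and $e^y-1-y\leq y^2$ for $|y|\leq1$. Since $\partial_sf_s=G_Nf_s$, it follows that
\[
\Psi'(s)\leq\kappa\xi^2e^{-2\mu_*(t-s)/N}\Psi(s).
\]
Integrate over $[0,t]$ and let $t\to\infty$.
\end{proof}

\subsection{Doubling the size of the network}
The following lemma is the key to the uniform bound. Its proof uses the classical device of a last-in first-out ordering, applied here to idle servers. The factorization it produces is in the spirit of the product formulas of Tak\'acs~\cite{Takacs} for binomial moments. Forwarded traffic is in general not a renewal process, and Harris's theorem takes the place of the renewal property.

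\begin{lemma}\label{doubling}
For every center $j$ and every $N\geq1$,
\[
\pi^{2N}(m_j^2)\geq2\,\pi^{2N}(m_j)\,\pi^N(m_j).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary chain.} For integers $n\geq1$ and $k\geq0$, we define a Markov chain $(Z(t),Y(t))$ with parameters $(n,k)$. The vector $Z$ consists of the coordinates $i\neq j$. It evolves as in the network of size $n$ with $m_j$ frozen at $\infty$, so that center $j$ accepts every request offered to it. The component $Y$ takes values in $\{-1,0,\ldots,k\}$, and $-1$ is absorbing for it. From $y\geq0$, it increases by one at rate $\mu_j(k-y)/n$, and it decreases by one at each request offered to $j$. Put
\[
g_{n,k}(z,t)=\P\big(Y(t)\geq0\mid Z(0)=z,\ Y(0)=0\big).
\]

Drive two copies with ordered initial states by the same requests and service points. Their $Z$ components remain ordered, as in Lemma~\ref{coupling}. A request offered to $j$ in the upper copy is therefore offered to $j$ in the lower one. The upward jumps of the $Y$ components can be coupled so that, when they are equal, the upper one jumps whenever the lower one does. The two copies then remain ordered.

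Thus the chain is monotone, and $g_{n,k}(\cdot,t)$ is non-decreasing. Each jump changes only one coordinate, so Harris's theorem applies. Since $\mu_j(2k-y)/(2n)\geq\mu_j(k-y)/n$ for $y\geq0$, the same coupling also gives
\begin{equation}\label{gcomp}
g_{2n,2k}(z,t)\geq g_{n,k}(z,t).
\end{equation}

\emph{Step 2: one idle server.} Consider the network of size $n$, and write $C=nc_j$ and $\gamma=\mu_j/n$. Give each server of center $j$ its own Poisson clock of rate $\gamma$, and keep the idle servers of this center in a stack. When its clock rings, a server becomes idle if it was busy, and in all cases it moves to the top of the stack. A request accepted by $j$ takes the server at the top.

The stack and the coordinates $i\neq j$ form a finite Markov chain, which projects onto $(m^n(t))$. The state where all servers are busy can be reached from every state. So the invariant distribution is unique, and hence symmetric in the $C$ servers. We run this chain in equilibrium on $\R$. The probabilities that one given server is idle, and that two given servers are idle (if $C\geq2$), are
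\begin{equation}\label{q12}
q_1^n=\frac{\pi^n(m_j)}{C},\qquad
q_2^n=\frac{\pi^n(m_j(m_j-1))}{C(C-1)}\leq\frac{\pi^n(m_j^2)}{C^2}.
\end{equation}

Condition on the last ring of clock $1$ before time $0$ being at time $-t$. The variable $t$ is exponential with rate $\gamma$. By independence of Poisson increments, the conditioning affects neither the distribution of the state just before $-t$ nor the other driving processes after $-t$.

From time $-t$ on, let $Y$ be the number of servers above server $1$ in the stack, with $Y=-1$ once server $1$ has been taken. As long as $Y\geq0$, center $j$ accepts every request offered to it, and each of these decreases $Y$ by one. Moreover $Y$ increases when the clock rings of one of the $C-1-Y$ other servers that are not above server $1$. So, until $Y$ reaches $-1$, the coordinates $i\neq j$ and $Y$ follow the auxiliary chain with parameters $(n,C-1)$. This gives
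\begin{equation}\label{q1}
q_1^n=\int_0^\infty\gamma e^{-\gamma t}\,\pi^n\big(g_{n,C-1}(\cdot,t)\big)\diff t,
\end{equation}
where a function of $z$ is integrated against the marginal of $\pi^n$.

\emph{Step 3: two idle servers.} Let $-s$ be the last time before $0$ at which clock $1$ or clock $2$ rings. By symmetry, assume that it is clock $2$, and let $-s-t$ be the last ring of clock $1$. Then $s$ and $t$ are independent exponential variables with rates $2\gamma$ and $\gamma$. Given their values, clock $2$ is still a Poisson process before time $-s$.

If server $1$ is idle at time $-s$, it then lies below server $2$ and cannot be taken before it. Both servers are therefore idle at time $0$ if and only if server $1$ is not taken during $(-s-t,-s)$ and server $2$ is not taken during $(-s,0]$. In the second interval, only $C-2$ clocks can ring. By the Markov property at time $-s$,
\[
q_2^n=\int_0^\infty\!\!\int_0^\infty2\gamma^2e^{-\gamma t-2\gamma s}\,
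\E\big[\ind{Y(t)\geq0}\,g_{n,C-2}(Z(t),s)\big]\diff s\diff t.
\]
Here $(Z,Y)$ is the auxiliary chain with parameters $(n,C-1)$, $Y(0)=0$, and $Z(0)$ has the marginal distribution of $\pi^n$.

This initial distribution is associated. By Harris's theorem, the expectation is at least $\P(Y(t)\geq0)\,\E[g_{n,C-2}(Z(t),s)]$. Next, freezing $m_j$ at $\infty$ can only increase the other coordinates, by the coupling of Lemma~\ref{coupling}. Comparing with the stationary network, we get $Z(0)\st Z(t)$. With~\eqref{q1}, this yields
\begin{equation}\label{q2}
q_2^n\geq q_1^n\int_0^\infty2\gamma e^{-2\gamma s}\,\pi^n\big(g_{n,C-2}(\cdot,s)\big)\diff s.
\end{equation}

\emph{Step 4: conclusion.} Take $n=2N$, so that $2\gamma=\mu_j/N$ and $C-2=2(Nc_j-1)$. By $\pi^N\st\pi^{2N}$ and~\eqref{gcomp},
\[
\pi^{2N}\big(g_{2N,C-2}(\cdot,s)\big)\geq\pi^N\big(g_{N,Nc_j-1}(\cdot,s)\big).
\]
By~\eqref{q1} for the size $N$, the integral in~\eqref{q2} is thus at least $q_1^N$. Hence $q_2^{2N}\geq q_1^{2N}q_1^N$, and the lemma follows from~\eqref{q12}.
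\end{proof}

\begin{proposition}\label{weighted}
If $w$ is admissible, then for all $N\geq1$,
\[
\sum_j\frac{w_j^2}{\mu_j}\big((u^N_j-u_j)^+\big)^2\leq\frac3N\,\sup_{n\geq1}\sum_jw_j^2\pi^n(A_j).
\]
\end{proposition}

\begin{proof}
Put $v^n_j=(\mu_j/n)^2\var_n(m_j)$, and write $x=u^n_j$ and $y=u^{2n}_j$. After multiplication by $(\mu_j/(2n))^2$, Lemma~\ref{doubling} reads
\[
y(x-y)\leq v^{2n}_j.
\]
Moreover $x\leq2y$, because $\pi^n(m_j)\leq\pi^{2n}(m_j)$. If $x\geq y$, then, since $u_j\geq0$,
\[
\big((x-u_j)^+\big)^2-\big((y-u_j)^+\big)^2\leq x^2-y^2\leq3y(x-y)\leq3v^{2n}_j.
\]
If $x<y$, the left-hand side is non-positive, so it is again at most $3v^{2n}_j$. We sum over $n=N,2N,4N,\ldots$ and use $u^n_j\to u_j$:
\[
\big((u^N_j-u_j)^+\big)^2\leq3\sum_{k\geq1}v_j^{2^kN}.
\]
Finally, Lemma~\ref{variance} gives $\sum_jw_j^2v^n_j/\mu_j\leq n^{-1}\sum_jw_j^2\pi^n(A_j)$ for every $n$, and $\sum_{k\geq1}2^{-k}=1$.
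\end{proof}

\subsection{The blocking probabilities}
When $S\neq\emptyset$, define an operator $D$ from $\mathcal P$ to $\mathcal P$ by
\[
Df(x)=\sum_{j\in S}\mu_jx_j\big(\Gamma f(x)-\Gamma f(x+e_j)\big).
\]
We can now state the main result.

\begin{theorem}\label{Main}
Consider any network as in Section~\ref{model}. For each route $r$, the probability $\beta^N_r$ decreases to $\beta_r=\pi(B_r)$, which is positive if and only if $r\subset S$. Moreover:
\begin{enumerate}[(i)]
\item Let $\theta=\sum_r\nu_r(1-\beta_r)$, so that $\theta\leq\min(|\nu|,|a|)$. For all $N\geq1$,
\begin{equation}\label{bound}
0\leq\sum_r\nu_r(\beta^N_r-\beta_r)\leq\sqrt{\frac{3\,|\mu|\,\theta}{N}}.
\end{equation}
For no value of $J$ does this hold for all networks with $3$ replaced by a constant smaller than $2/\pi$.
\item Assume that no center is critical. If $r\not\subset S$, then $\beta^N_r$ is exponentially small in $N$. If $r\subset S$, then for every $n\geq1$,
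\[
\beta^N_r=\beta_r+\sum_{k=1}^{n}\frac{b_{r,k}}{N^k}+O\Big(\frac1{N^{n+1}}\Big),
\qquad b_{r,k}=\pi\big(D^k\mathbf 1_{B_r}\big),
\]
and $b_{r,1}>0$. The implied constants depend on the network and on $n$.
\item If center $j$ is critical, then $\liminf_{N}\sqrt N\,\pi^N(m_j=0)>0$. If in addition $(j)$ is a route, the sum in~\eqref{bound} is exactly of order $1/\sqrt N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Propositions~\ref{conv} and~\ref{congested}(i).

(i) We have $\theta=\sum_j\pi(A_j)\leq|a|$, and $\sum_j\pi^n(A_j)=\sum_r\nu_r(1-\beta^n_r)\leq\theta$ for all $n$. By~\eqref{conservation}, the Cauchy--Schwarz inequality and Proposition~\ref{weighted} with $w=(1,\ldots,1)$,
\[
\sum_r\nu_r(\beta^N_r-\beta_r)\leq|\mu|^{1/2}\Big(\sum_j\frac{((u^N_j-u_j)^+)^2}{\mu_j}\Big)^{1/2}\leq\sqrt{\frac{3|\mu|\theta}{N}}.
\]
For the constant, take $J$ isolated centers with $\nu_{(j)}=\mu_j=c_j=1$. Erlang's formula gives
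\[
\beta^N_{(j)}=\frac{e^{-N}N^N/N!}{\sum_{k\leq N}e^{-N}N^k/k!}\sim\sqrt{\frac{2}{\pi N}},
\]
by Stirling's formula and the central limit theorem. Here $\beta_{(j)}=0$ and $|\mu|=\theta=J$.

(ii) A center $j\notin S$ is underloaded, so $u_j=a_j-\pi(I_j)>0$ and $\pi^N(m_j)\sim Nu_j/\mu_j$. Markov's inequality and Lemma~\ref{concentration}, with a small fixed $\xi<0$, give some $\delta>0$ such that
\begin{equation}\label{expsmall}
\pi^N(m_j=0\text{ for some }j\notin S)=O(e^{-2\delta N}).
\end{equation}
This settles the case $r\not\subset S$.

For $r\subset S$, we compare the two generators, as in Stein's method; see for instance~\cite{BDF}. Regard $f\in\mathcal P$ and $\Gamma f$ as functions of $m$ that depend only on the coordinates in $S$. If $m_j>0$ for all $j\notin S$, the rates $A_i(m)$, $i\in S$, are those of the walk on $E_S$. At such states,
\[
G_N\Gamma f=G\Gamma f+\frac1NDf=\pi(f)-f+\frac1NDf.
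\]
At the other states of the network, both sides are bounded by a polynomial in $N$. Integrating with respect to $\pi^N$ and using~\eqref{expsmall}, we get
\[
\pi^N(f)=\pi(f)+\frac1N\pi^N(Df)+O(e^{-\delta N}).
\]
Apply this in turn to $f,Df,\ldots,D^nf$, with $f=\mathbf 1_{B_r}$. The remaining term is $N^{-n-1}\pi^N(D^{n+1}f)$. It is $O(N^{-n-1})$, because $\pi^N\st\pi$ and the coordinates in $S$ have moments of all orders under $\pi$.

Since $f$ is non-increasing, so are $P_tf$ and $\Gamma f$, and hence $Df\geq0$. Let $j\in r$ and $t>0$. With positive probability, the only Poisson point in $[0,t]$ is a request with route $r$. The walk started from $e_j$ is then in $B_r$ at time $t$, while the walk started from $2e_j$ is not. So $P_tf(e_j)>P_tf(2e_j)$, and $b_{r,1}\geq\pi(e_j)Df(e_j)>0$.

(iii) Let $\omega_N=\pi^N(I_j\ind{m_j=0})$, so that $\omega_N\leq|\nu|\,\pi^N(m_j=0)$. Since $\pi^N(I_j)\geq\pi(I_j)=a_j$,
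\begin{equation}\label{omega}
\omega_N=\pi^N(I_j)-\pi^N(A_j)\geq\frac{\mu_j}{N}\pi^N(m_j).
\end{equation}
By association, $\cov_N(m_j,I_j)\leq0$. As $A_j=I_j-I_j\ind{m_j=0}$, this gives $\cov_N(m_j,A_j)\leq\omega_N\pi^N(m_j)$. Identity~\eqref{second} with $w=e_j$ then yields
\begin{equation}\label{crit}
\pi^N(A_j)\leq\frac{\mu_j}{N}\var_N(m_j)+\omega_N\pi^N(m_j).
\end{equation}

Suppose that $\sqrt N\omega_N\to0$ along a subsequence. By~\eqref{omega}, $\pi^N(m_j)=o(\sqrt N)$ along it. So the last term of~\eqref{crit} tends to $0$, and $(m_j-\pi^N(m_j))/\sqrt N$ tends to $0$ in probability. The squares of these variables are uniformly integrable, by Lemma~\ref{concentration} with $\xi=\pm1/\sqrt N$. Hence $\var_N(m_j)=o(N)$. The right-hand side of~\eqref{crit} tends to $0$, whereas the left-hand side tends to $\pi(A_j)=\pi(I_j)=a_j>0$. This contradiction proves the first claim.

If $(j)$ is a route, then $\beta^N_{(j)}-\beta_{(j)}=\pi^N(m_j=0)$. The other terms of the sum in~\eqref{bound} are non-negative, and the second claim follows.
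\end{proof}

Inequality~\eqref{intro} is obtained from~\eqref{bound} by using $\theta\leq|\nu|$.

\section{Applications}\label{app}

In the next two subsections, requests of class $i$ arrive at center $i$ at rate $N\lambda_i>0$. If this center is full, a request tries center $k\neq i$ with probability $p_{ik}$, and makes no further attempt. We set $p_{ii}=0$ and assume $\sum_kp_{ik}\leq1$. This is the network with routes $(i,k)$ of rate $\lambda_ip_{ik}$ and $(i)$ of rate $\lambda_i(1-\sum_kp_{ik})$, routes of rate zero being removed. The blocking probability of class $i$ is
\begin{equation}\label{class}
\beta^N_i=\Big(1-\sum_kp_{ik}\Big)\pi^N(m_i=0)+\sum_kp_{ik}\,\pi^N(m_i=m_k=0).
\end{equation}
Its limit $\beta_i$ is given by the same formula with $\pi$.

\subsection{Two data centers}
Let $J=2$, $p_1=p_{12}$, $p_2=p_{21}$ and $d_i=\lambda_i-a_i$. On $E_{\{i\}}$, the walk is an $M/M/1$ queue with arrival rate $a_i$ and service rate $\lambda_i$. Proposition~\ref{congested}(iii) therefore gives
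\[
S=\begin{cases}
\emptyset&\text{if }d_1\leq0\text{ and }d_2\leq0,\\
\{1\}&\text{if }d_1>0\text{ and }d_2+p_1d_1\leq0,\\
\{2\}&\text{if }d_2>0\text{ and }d_1+p_2d_2\leq0,\\
\{1,2\}&\text{otherwise.}
\end{cases}
\]
In every case, Theorem~\ref{Main} gives
\[
\lambda_1|\beta^N_1-\beta_1|+\lambda_2|\beta^N_2-\beta_2|\leq\sqrt{3(\mu_1+\mu_2)(\lambda_1+\lambda_2)/N}.
\]

In the first three cases, $\beta_i=(1-p_i)(1-a_i/\lambda_i)^+$. There is a critical center exactly when a weak inequality defining the case is an equality. If $p_1,p_2<1$, the above error is then exactly of order $1/\sqrt N$.

The last case contains Condition~(E) of~\cite{FGRT}. The limit $\beta_i$ computed in~\cite[Theorem~3]{FGRT} is thus a lower bound for $\beta_i^N$ at every $N$, and $\beta^N_i=\beta_i+b_i/N+O(N^{-2})$ with $b_i>0$. By~\eqref{defu} and~\eqref{conservation},
\[
\lambda_1b_1+\lambda_2b_2=\mu_1\pi(m_1)+\mu_2\pi(m_2).
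\]
The right-hand side is obtained by differentiating at $(1,1)$ the generating function of~\cite{FGRT}.

\subsection{The ring}
Inequality~\eqref{bound} controls an average over the classes. Under a condition on the forwarding probabilities, each class satisfies a bound independent of $J$.

\begin{proposition}\label{ring}
Assume that $\sum_ip_{ik}\leq\rho<1$ for every $k$. Let $\lambda_*=\min_j\lambda_j$, $\mu^*=\max_j\mu_j$ and $a^*=\max_ja_j$. Then, for all $i$ and all $N\geq1$,
\[
0\leq\beta^N_i-\beta_i\leq\frac{2}{\lambda_*(1-\rho)^2}\sqrt{\frac{3\mu^*a^*}{N}}.
\]
\end{proposition}

\begin{proof}
Let $Q$ be the sum of all non-negative powers of the matrix $(p_{ik})$. Fix $j$ and put $w_i=Q_{ij}$. Then $w_j\geq1$, $|w|\leq1/(1-\rho)$ and $w_i\geq\sum_kp_{ik}w_k$ for all $i$. Consequently
\[
\sum_iw_iA_i(m)=\sum_i\lambda_i\max\Big(w_i\ind{m_i>0},\ \sum_kp_{ik}w_k\ind{m_k>0}\Big),
\]
and $w$ is admissible. As $\pi^n(A_i)\leq a^*$, Proposition~\ref{weighted} gives
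\[
u^N_j-u_j\leq\varepsilon_N\stackrel{\text{def.}}{=}\frac1{1-\rho}\sqrt{\frac{3\mu^*a^*}{N}}.
\]

Let $z_j=\pi^N(m_j=0)-\pi(m_j=0)\geq0$. Here $I_j=\lambda_j+\sum_i\lambda_ip_{ij}\ind{m_i=0}$, and the function $(I_j-\lambda_j)\ind{m_j=0}$ is non-increasing. Hence
\[
\lambda_jz_j\leq(\pi^N-\pi)\big(I_j\ind{m_j=0}\big)=(\pi^N-\pi)(I_j-A_j)=\sum_i\lambda_iz_ip_{ij}+u^N_j-u_j.
\]
It follows that $\max_j\lambda_jz_j\leq\varepsilon_N/(1-\rho)$. Since $X^N(0)\leq X^\infty(0)$, we also have $(\pi^N-\pi)(m_i=m_k=0)\leq z_i+z_k$. By~\eqref{class}, $\beta^N_i-\beta_i\leq2\max_jz_j$.
\end{proof}

In the ring of~\cite[Section~2.4]{FGRT}, center $j$ forwards to each of its two neighbors with probability $p_j$. Theorem~\ref{Main} covers this ring for every pattern of congestion. If $\max_jp_j<1/2$, Proposition~\ref{ring} applies with $\rho=2\max_jp_j$, whatever the length of the ring.

\subsection{Evaluation of the limits}
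We return to general routes. The walk is defined for every $a\in(0,\infty)^J$, and we write $\beta_r(a)$ and $u_j(a)$ to show the dependence on $a$. We claim that
\begin{equation}\label{lip}
\sum_r\nu_r|\beta_r(a)-\beta_r(a')|\leq|a-a'|.
\end{equation}

Assume first $a\leq a'$. Adding service points increases the walk started from $0$, so $\beta_r(a)\geq\beta_r(a')$. For this walk, $\E m^\infty_j(t)/t$ converges to $a_j-\pi(A_j)=u_j(a)$, so $u_j(a)\leq u_j(a')$. By~\eqref{sumA}, $\sum_r\nu_r\beta_r(a)=|\nu|-|a|+\sum_ju_j(a)$, and~\eqref{lip} follows. In general, compare $a$ and $a'$ with their coordinatewise maximum.

In particular, the $c_j$ need not be integers for the convergence. If center $j$ has $C^N_j\geq1$ servers and $c_j>0$ is real, apply~\eqref{bound} to this network, regarded as a network of size $1$, and then~\eqref{lip}:
\[
\sum_r\nu_r|\beta^N_r-\beta_r(a)|\leq\sqrt{3|\mu||\nu|/N}+\sum_j\mu_j|C^N_j/N-c_j|.
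\]

Conversely, a finite network can be used to evaluate the limit.

\begin{proposition}
Let $0<\varepsilon<1$. By simulating on average $O(J\varepsilon^{-4}\log(2J/\varepsilon))$ requests and service points, one obtains estimates $\widehat\beta_r$ such that
\[
\E\sum_r\nu_r|\widehat\beta_r-\beta_r|\leq5\varepsilon(|\nu|+|a|).
\]
The implied constant is absolute.
\end{proposition}

\begin{proof}
Change the unit of time so that $|\nu|+|a|=1$. Let $\gamma=\varepsilon^2/J$. Consider the network of size $1$ with the same routes and rates $\nu_r$, in which center $j$ has $\lceil a_j/\gamma\rceil$ servers of rate $\gamma$. By~\eqref{bound} and~\eqref{lip}, its blocking probabilities $\beta'_r$ satisfy
\[
\sum_r\nu_r|\beta'_r-\beta_r|\leq\sqrt3\,\varepsilon+\varepsilon^2.
\]
This network has at most $2J/\varepsilon^2$ servers. Start it from $0$ and couple it with a stationary copy. By Lemma~\ref{coupling}, the two differ at time $t=\gamma^{-1}\log(2J/\varepsilon^3)$ with probability at most $\varepsilon$. A run of length $t$ uses on average at most $2t$ Poisson points.

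Let $\widehat\beta_r$ be the fraction of $\lceil\varepsilon^{-2}\rceil$ independent runs that end in $B_r$. Its standard deviation is at most $\varepsilon/2$. The total error is at most $\sqrt3\,\varepsilon+\varepsilon^2+\varepsilon+\varepsilon/2\leq5\varepsilon$.
\end{proof}

\section{Conclusion}\label{concl}

With Poisson arrivals and exponential service times depending only on the center, the limit theorem of~\cite{FGRT} extends to every finite network with ordered routes and to every load. The error averaged over the traffic is controlled by the offered load per center alone, and it has a full expansion in $1/N$ when no center is critical. The best constant in~\eqref{bound} lies between $2/\pi$ and $3$, and we do not know its value. The proofs use the monotonicity of the vector of idle servers, so they do not cover general service times or service rates that depend on the route.

\end{document}
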